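\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{\textbf{A short proof of the universality of\\ fading memory echo state networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonon and Ortega proved that every fading memory filter with uniformly bounded inputs is a uniform limit of echo state networks (ESNs) that themselves have the echo state and the fading memory properties. Their proof stores an approximate copy of the recent past in the network and controls the error that builds up along the way. This note gives a shorter proof, which needs neither the copy nor the error control. It is enough that any two inputs be told apart by some ESN with a triangular connectivity matrix, and this holds as soon as the activation function takes two different values. The proof applies to every continuous activation function that is not a polynomial.
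\end{abstract}

\noindent\textbf{Key Words:} echo state network, reservoir computing, universality, echo state property, fading memory property, Stone--Weierstrass theorem.

\section{The problem}

\paragraph{Main goal.}
We give a simpler proof of the universality theorem of Gonon and Ortega \cite[Theorem 2.1]{GO21}. That theorem says that, for any bounded, non-constant, Lipschitz-continuous activation function, the echo state networks (ESNs) with the echo state and the fading memory properties uniformly approximate all fading memory filters with uniformly bounded inputs. The proof in Section~\ref{result} uses only the Stone--Weierstrass theorem and the approximation of one function of one variable, the exponential, by neural networks.

\paragraph{Context and motivation.}
ESNs \cite{JH04} are recurrent neural networks with a linear readout. Their uniform universality was obtained by Grigoryeva and Ortega \cite{GrO18a}, with approximants that were not known to respond to each input in a unique way (the echo state property) or continuously (the fading memory property).

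Both properties were secured in \cite{GO21}, by a construction close to the one used for $L^p$ criteria in \cite{GO20}. The target is replaced by a functional with finite memory, and this in turn by a feedforward network. Past inputs are brought to that network by a delay line, made of further networks that approximate the identity on balls of increasing radii. An induction bounds the error accumulated in the line, and a Lipschitz estimate carries it to the output. Finally, the pieces are assembled in a block triangular matrix and the resulting state equation is solved. The approximate identities can be made smaller by operating a neuron near a point where the activation has non-zero derivative, as in \cite{KL20}, but their errors must still be controlled. Li and Yang \cite{LY22} also use an approximate delay line. They allow random weights and more general activations, but their networks may lack the echo state property. A continuous-time counterpart of the theorem has recently been proved in \cite{AOR26}.

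An older route to universality is to show that a family of filters separates inputs and to apply the Stone--Weierstrass theorem. It goes back to Boyd and Chua \cite{BC85} and is followed in \cite{MS00, MNM02, GrO18b}. The products required by that theorem are supplied there by a nonlinear readout or by a family of systems that is closed under multiplication. ESNs with a prescribed activation offer neither in general.

{\it We show that this route nevertheless works for ESNs, when it is applied to the signals that can be fed into one additional neuron. These signals form a vector space, and they separate inputs because the activation function is not constant.} This removes the finite memory reduction, the multivariate approximation theorem, the approximate identities, and the error estimates that link them.

The other ingredients are known. Triangular connectivity is the source of the echo state property in \cite{GO21} as well. The passage from a separating vector space to a dense family of neural networks, by way of exponentials or cosines, is a standard device. It is used in \cite{HSW89} for Euclidean inputs and in \cite{CST23} for general input spaces.

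\section{The result}
\label{result}

Let $d,m\in\mathbb{N}$ and $\mathbb{Z}_-=\{0,-1,-2,\ldots\}$. For $M>0$, let $K_M$ be the set of sequences $\bz=(\bz_t)_{t\in\mathbb{Z}_-}$ in $\R^d$ whose terms have Euclidean norm at most $M$, and define $K_L\subset(\R^m)^{\mathbb{Z}_-}$ in the same way. In the product topology, $K_M$ is compact and metrizable. We write $C(K_M)$ for its continuous real functions with the supremum norm, and $T:K_M\to K_M$ for the delay $(T\bz)_t=\bz_{t-1}$, which is continuous.

A causal and time-invariant filter $U:K_M\to(\R^m)^{\mathbb{Z}_-}$ is recovered from its functional $H_U(\bz):=U(\bz)_0$ through $U(\bz)_{-k}=H_U(T^k\bz)$. It has the {\it fading memory property} when it is continuous for the product topologies or, equivalently, when $H_U$ is continuous. For two causal and time-invariant filters,
\begin{equation}
\label{norm}
\vertiii{U-V}_\infty:=\sup_{\bz\in K_M}\,\sup_{t\in\mathbb{Z}_-}\|U(\bz)_t-V(\bz)_t\|
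=\sup_{\bz\in K_M}\|H_U(\bz)-H_V(\bz)\|.
\end{equation}
An ESN with $N$ neurons and activation function $\sigma:\R\to\R$, applied componentwise, is a system
\begin{equation}
\label{esn}
\bx_t=\sigma(A\bx_{t-1}+C\bz_t+\boldsymbol{\zeta}),\qquad \mathbf{y}_t=W\bx_t,\qquad t\in\mathbb{Z}_-,
\end{equation}
with $A\in\R^{N\times N}$, $C\in\R^{N\times d}$, $\boldsymbol{\zeta}\in\R^N$, and $W\in\R^{m\times N}$. It has the {\it echo state property} when each $\bz\in K_M$ admits exactly one solution $\bx\in(\R^N)^{\mathbb{Z}_-}$. Its filter is then $U_{\rm ESN}(\bz)=\mathbf{y}$.

We use two classical facts.
\begin{itemize}
\item[(SW)] On a compact metric space, an algebra of continuous real functions that contains the constants and separates points is uniformly dense in the continuous real functions \cite[Theorem 7.32]{Ru76}.
\item[(E)] If $\sigma$ is continuous and not a polynomial, then on each compact interval the function $s\mapsto e^s$ is a uniform limit of finite sums $\sum_i\lambda_i\sigma(a_is+b_i)$ with $\lambda_i,a_i,b_i\in\R$ \cite[Theorem 1]{LLPS93}.
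\end{itemize}
A bounded non-constant function is not a polynomial, so the next statement contains \cite[Theorem 2.1]{GO21}.

\begin{theorem}[Universality of triangular echo state networks]
\label{main}
Suppose that $\sigma:\R\to\R$ is continuous and not a polynomial. Let $M,L,\epsilon>0$ and let $U:K_M\to K_L$ be a causal, time-invariant, fading memory filter. Then some ESN \eqref{esn} with activation function $\sigma$ has the echo state and the fading memory properties and satisfies
\[
\vertiii{U-U_{\rm ESN}}_\infty<\epsilon.
\]
Its matrix $A$ can be taken strictly lower triangular.
\end{theorem}

\noindent{\bf Proof.\ }
{\it Step 1: triangular networks.} Call an ESN {\it triangular} if $A$ is strictly lower triangular. Its state equation
\[
x^i_t=\sigma\Big(\sum_{j<i}A_{ij}\,x^j_{t-1}+(C\bz_t)_i+\zeta_i\Big),\qquad i=1,\ldots,N,
\]
gives each neuron explicitly in terms of the input and the preceding neurons. By induction on $i$, there is exactly one solution, and $x^i_t$ is a continuous function of $(\bz_{t-i+1},\ldots,\bz_t)$, the same for every $t$. Hence a triangular ESN has the echo state property, and its filter is causal, time-invariant, and has fading memory.

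Let $\mathcal{E}\subset C(K_M)$ be the set of functionals $h(\bz)=\bw\cdot\bx_0$ of triangular ESNs with scalar output. Triangular networks run side by side, with a block diagonal $A$, form a triangular network. So $\mathcal{E}$ is a vector space, and therefore so is
\[
\mathcal{P}:=\big\{\bz\mapsto h(T\bz)+\bc\cdot\bz_0\ :\ h\in\mathcal{E},\ \bc\in\R^d\big\}\subset C(K_M).
\]
Moreover,
\begin{equation}
\label{key}
\sigma(ap+b)\in\mathcal{E}\qquad\text{for all } p\in\mathcal{P}\text{ and } a,b\in\R.
\end{equation}
Indeed, by time invariance $p(\bz)=\bw\cdot\bx_{-1}+\bc\cdot\bz_0$, where $\bx$ is the state of a triangular ESN. Append to that network a last neuron $x^{N+1}_t=\sigma(a\,\bw\cdot\bx_{t-1}+a\,\bc\cdot\bz_t+b)$ and take it as the output.

\medskip
\noindent{\it Step 2: $\mathcal{P}$ separates points.} We show by induction on $k\geq0$ that $\mathcal{P}$ separates any $\bz,\bz'\in K_M$ with $\bz_{-k}\neq\bz'_{-k}$. For $k=0$, take $h=0$ and $\bc=\bz_0-\bz'_0$. For $k\geq1$, the induction hypothesis gives $p\in\mathcal{P}$ with $p(T\bz)\neq p(T\bz')$. Since $\sigma$ is not constant, some affine map $s\mapsto as+b$ sends these two numbers to points at which $\sigma$ takes different values. Then $h:=\sigma(ap+b)$ belongs to $\mathcal{E}$ by \eqref{key}, and $h\circ T\in\mathcal{P}$ separates $\bz$ and $\bz'$.

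\medskip
\noindent{\it Step 3: $\mathcal{E}$ is dense.} The linear span of $\{e^p:p\in\mathcal{P}\}$ is an algebra, because $e^pe^q=e^{p+q}$. It contains $1=e^0$ and separates points by Step 2, so it is dense in $C(K_M)$ by (SW). By (E), applied on a compact interval containing $p(K_M)$, each $e^p$ is a uniform limit of sums $\sum_i\lambda_i\sigma(a_ip+b_i)$. These sums belong to $\mathcal{E}$ by \eqref{key}. Hence the vector space $\mathcal{E}$ is dense in $C(K_M)$.

To conclude, choose $h_1,\ldots,h_m\in\mathcal{E}$ at distance less than $\epsilon/\sqrt{m}$ from the $m$ components of $H_U$. Run their networks side by side and let the $j$th row of $W$ read out $h_j$. This ESN is triangular, so it has the echo state and the fading memory properties, and \eqref{norm} gives $\vertiii{U-U_{\rm ESN}}_\infty<\epsilon$.
\quad$\blacksquare$

\paragraph{Remark on (E).}
For the activation functions of \cite{GO21}, fact (E) is a one-dimensional instance of \cite[Theorem 2]{Ho91}, which is also quoted there. It has a short direct proof, due to \cite{LLPS93}, which we recall for completeness.

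Let $\sigma$ be continuous, bounded, and non-constant, let $I$ be a compact interval, and let $\mathcal{V}$ be the closed linear span in $C(I)$ of the functions $s\mapsto\sigma(as+b)$. Choose a smooth, compactly supported mollifier $\varphi$ so narrow that $\tau:=\sigma*\varphi$ is not constant. The Riemann sums of the convolution converge uniformly on compact sets, so $s\mapsto\tau(as+b)$ lies in $\mathcal{V}$ for all $a,b$. As $\tau$ is smooth, difference quotients with respect to $a$ converge uniformly on $I$, and by induction $s\mapsto s^k\tau^{(k)}(as+b)$ lies in $\mathcal{V}$ for all $k\geq0$ and all $a,b$. Being bounded and non-constant, $\tau$ is not a polynomial, so for each $k$ there is a $b$ with $\tau^{(k)}(b)\neq0$. Taking $a=0$ shows that $\mathcal{V}$ contains every $s^k$, and hence $e^s=\sum_k s^k/k!$.

\paragraph{Remark on the hypothesis.}
Polynomial activations have to be excluded from Theorem~\ref{main}. If $\sigma$ is a polynomial of degree at most $n$ and the inputs before time zero are held fixed, then the output $W\sigma(A\bx_{-1}+C\bz_0+\boldsymbol{\zeta})$ of an ESN with the echo state property is a polynomial of degree at most $n$ in $\bz_0$. Such polynomials form a finite-dimensional, hence closed, space. The $(n+1)$st power of a coordinate of $\bz_0$ therefore cannot be approximated.

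\end{document}
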